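# Submodular Moves Are Optimal for Minimizing General Higher Order Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Move making algorithms such as α-expansion minimize an energy by repeatedly searching an exponentially large set of labellings. Such move spaces have been designed for one class of potentials at a time, and it has not been known what the best possible design could achieve. In this paper we answer this question for every finite family of potentials, of any order, on a fixed label set. The move space may depend arbitrarily on the current labelling, but not on the weights of the energy. We first prove that every set of labellings either is covered by few submodular moves or is as hard to search as a large instance of Max-Cut. We then determine the best approximation ratio of any efficient move making algorithm, assuming NP ⊄ P/poly. This ratio is computable, and explicit submodular moves approach it. For exact moves and families containing the Potts potential there is a sharp consequence: if expansion moves are not submodular, then no efficient move space has a bounded ratio. For metrics and for the uniform Robust $P^n$ model, each combined with Potts terms, no efficient exact move space has a better ratio than α-expansion.

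## 1. Introduction

Large move making is one of the main tools for inference in computer vision. The expansion and swap algorithms [2] were followed by range moves [23], expansion-shrink moves [19], and moves for the $P^n$ Potts [8] and Robust $P^n$ [9] potentials. All of them follow one recipe. Each variable receives a short list of labels, and the lists are chosen so that the energy is submodular on their product.

Nothing in the definition of a move making algorithm requires this recipe. A move space could couple the variables through counting constraints or parity checks, and it could be searched by a method unrelated to graph cuts. Kohli, Ladický and Torr [9] end their paper by asking for efficient large moves for general higher order energies. An answer has to say which move spaces can be searched efficiently, and which of them gives the best solutions.

In this paper we answer both questions for a fixed number of labels.

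- **Structure.** Every efficiently searchable move space is contained in a small union of submodular moves (Theorem 1). Under a standard circuit complexity assumption, this characterizes the searchable move spaces up to quasi-polynomial factors.
- **The optimal algorithm.** Every finite family of potentials has a computable threshold $\rho^*$. Explicit submodular moves approach the ratio $\rho^*$, and no efficient move space beats it (Theorem 2). If the family contains a potential that enforces label consistency, then one linear program yields the best moves together with the best upper bounds to minimize over them (Theorems 3 and 4).
- **Expansion.** In the presence of Potts terms, submodularity of expansion moves is necessary for *any* exact move making algorithm to have a guarantee. We also compute $\rho^*$ for metrics and for the uniform Robust $P^n$ model, and show that α-expansion attains it whenever it is finite (Theorem 5).

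**Outline of the Paper.** Section 2 defines the class of algorithms and reviews earlier work. Section 3 describes the searchable move spaces. Section 4 constructs the optimal algorithm, and section 5 applies the results to expansion moves. Section 6 discusses the scope of the model. The theorems are proved in the appendix.

## 2. Energy Minimization

Fix a label set $\mathcal L$ of size $k\ge2$. Constants in $O(\cdot)$ may depend on $k$. Let $\Gamma$ be a family of potentials $\psi:\mathcal L^r\to\mathbb Q_{\ge0}$, whose orders $r$ may vary. An *energy* on the variables $[n]=\{1,\dots,n\}$ is a function

$$E(\mathbf z)=\sum_{i}u_i(z_i)+\sum_{c}w_c\,\psi_c(\mathbf z_c),\tag{1}$$

with arbitrary unary terms $u_i\ge0$, weights $w_c\ge0$ and potentials $\psi_c\in\Gamma$. As in valued constraint satisfaction, a clique $c$ is any tuple of variables, possibly with repetitions. We write $[\cdot]$ for the indicator of a condition. The Potts potential is $[z_1\ne z_2]$.

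### 2.1. Move Making Algorithms

To *search* a set $N\subseteq\mathcal L^n$ means to return, given an energy $E$, a labelling $\mathbf z$ with $E(\mathbf z)\le\min_N E$. We do not require $\mathbf z\in N$, which only strengthens our hardness results.

Non-submodular terms are often replaced by upper bounds during a move [16], and we allow this. A *bound* $B$ assigns to each $\psi\in\Gamma$ a rational function value

$$B_\psi(\mathbf a;\mathbf z)\ge\psi(\mathbf z),\qquad B_\psi(\mathbf a;\mathbf a)=\psi(\mathbf a),$$

for all tuples $\mathbf a,\mathbf z$. At the current labelling $\mathbf x$, the move energy $E^B_{\mathbf x}$ is (1) with $\psi_c(\mathbf z_c)$ replaced by $B_{\psi_c}(\mathbf x_c;\mathbf z_c)$. The choice $B_\psi(\mathbf a;\mathbf z)=\psi(\mathbf z)$ gives *exact* moves, which are the moves of [2, 8, 9].

Fix a finite set $\mathcal B$ of bounds. A *scheme* assigns to every $n$, every $\mathbf x\in\mathcal L^n$ and every $B\in\mathcal B$ an arbitrary move space $N^B(\mathbf x)\subseteq\mathcal L^n$ containing $\mathbf x$. A *step* goes to the labelling of lowest move energy in these spaces. For α-expansion, $N(\mathbf x)$ is the union of the $k$ expansion moves.

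A labelling $\mathbf x$ is a *local minimum* if $E^B_{\mathbf x}(\mathbf z)\ge E(\mathbf x)$ for all $B$ and all $\mathbf z\in N^B(\mathbf x)$. The *ratio* of the scheme is the least $\rho\ge1$ such that $E(\mathbf x)\le\rho\min E$ for every energy and every local minimum. It is $\infty$ if no such $\rho$ exists.

A scheme is *efficient* if, for each finite subfamily of $\Gamma$, all its move spaces can be searched, with respect to their move energies, by circuits of size polynomial in $n$ and the input length. The circuit may depend arbitrarily on $\mathbf x$.

### 2.2. Related Work

Boykov *et al.* [2] bounded the ratio of α-expansion by summing the effects of $k$ moves towards an optimal labelling. Our upper bounds generalize that argument. Gould *et al.* [5] analysed moves with longer lists and higher order terms. Schmidt and Alahari [19] compared particular move spaces by dominance. These works treat specified moves, whereas our lower bounds concern all move spaces.

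Limits on local search are known for the travelling salesman problem [15] and for Hamming neighbourhoods [6, 11]. Deineko and Woeginger [4] studied which exponential neighbourhoods of permutations can be searched. The idea of embedding a hard problem in the coordinates shattered by a range of solutions comes from mechanism design [14, 3]. We need more than the resulting bounds on size. For Potts energies, some products of two-element lists are solved by one graph cut, while others of the same size are NP-hard to search.

Kolmogorov and Živný [10] classified the families for which (1) can be minimized exactly. Our Lemma 1 and the reduction following it are list versions of their arguments. Lemma 2 adapts the disambiguation method of Alon *et al.* [1], and Lemma 3 uses an idea from the clique versus independent set protocol of Yannakakis [25]. Mirzakhani and Vondrák [13] showed that the factor $k-1$ is optimal for hypergraph labelling under the Unique Games Conjecture. The same factor appears in Theorem 5.

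### 2.3. Submodular Boxes

A *box* is a product $A_1\times\dots\times A_n$ of nonempty *lists* $A_i\subseteq\mathcal L$. It is *submodular* for $\Gamma$ if $\mathcal L$ has a linear order under which every $\psi\in\Gamma$ satisfies

$$\psi(\mathbf a\wedge\mathbf b)+\psi(\mathbf a\vee\mathbf b)\le\psi(\mathbf a)+\psi(\mathbf b)$$

on $A_{i_1}\times\dots\times A_{i_r}$, for all indices $i_1,\dots,i_r$, not necessarily distinct. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. It suffices to check tuples that differ in two coordinates [22]. Shrinking the lists preserves submodularity.

Any energy can be minimized over a submodular box in polynomial time by submodular function minimization [20]. For pairwise potentials one st-mincut suffices [18].

**Example 1.** *For the Potts potential, a box whose lists are $\{1,2\}$ and $\{1,3\}$ is submodular: it is an expansion of label 1. A list with three labels $a<b<c$ is never allowed, because the inequality fails for the tuples $(a,c)$ and $(b,b)$.*

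## 3. Searchable Move Spaces

A union of a few submodular boxes can be searched one box at a time. Our first theorem is a converse, and it assumes nothing about the shape of the move space.

**Theorem 1.** *There is a constant $C=C(k)$ with the following property. For every family $\Gamma$, all $n\ge2$ and $m\ge1$, and every $N\subseteq\mathcal L^n$, at least one of the following holds.*

1. *$N$ is contained in a union of at most $2^{Cm\log^2n}$ submodular boxes.*
2. *Max-Cut on graphs with $m$ edges reduces to a single search of $N$. The reduction is computed by a circuit of size polynomial in $n$, and uses a finite subfamily of $\Gamma$ that depends only on $\Gamma$.*

*Proof.* See the appendix. □

**Corollary 1.** *Suppose that for some $\delta>0$, Max-Cut on $m$ edges requires circuits of size $2^{m^\delta}$ for all large $m$. Let $\Gamma$ be finite. Then sets $N_n\subseteq\mathcal L^n$ can be searched by circuits of quasi-polynomial size if and only if they are covered by quasi-polynomially many submodular boxes.*

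*Proof.* Given a cover, search each box. Conversely, let $m$ be a sufficiently large power of $\log n$. The assumption then excludes the second alternative of Theorem 1. □

If $\Gamma$ contains the Potts potential, Example 1 shows that each box has at most $2^n$ members. Under the assumption of Corollary 1, a searchable move space therefore has at most $2^{n+\mathrm{polylog}\,n}$ members. Expansion moves already have essentially the largest possible size.

## 4. The Optimal Move Making Algorithm

The boxes of Theorem 1 may give different lists to different variables in an arbitrary way. We now show that, as far as the ratio is concerned, the list of a variable need only depend on its current label and a hash value.

### 4.1. Table Moves

We regard $B_\psi(\mathbf a;\mathbf z)$ as a potential on the label set $\mathcal L\times\mathcal L$, with arguments $(a_j,z_j)$. Let $\Gamma^B$ be the family of these potentials.

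A *table* $T$ gives, for every label $a$, a probability distribution on lists $T(a)\subseteq\mathcal L$ that contain $a$. It is *admissible* for $B$ if the lists $\{a\}\times A$, over all $a$ and all possible values $A$ of $T(a)$, form a submodular box for $\Gamma^B$. It has *resolution* $q$ if all its probabilities are multiples of $1/q$. Throughout, $q$ is a power of two. Tables of resolution 1 are called *deterministic*. The expansion of α is the deterministic table $T(a)=\{a,\alpha\}$.

Let $\Gamma$ be finite, with largest order $r$. Write each distribution in a table of resolution $q$ as the uniform distribution on a sequence $T(a,1),\dots,T(a,q)$. Take an $r$-wise independent family of $O_q(n^r)$ hash functions $\eta:[n]\to[q]$, for example from polynomials of degree less than $r$ over a field of characteristic two. For each bound $B$, the scheme $\mathcal S_q$ consists of all changes of a single variable and all boxes

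$$\prod_{i=1}^n T\big(x_i,\eta(i)\big),\tag{2}$$

where $T$ is admissible for $B$ and has resolution $q$. These are polynomially many submodular problems, so each step takes polynomial time.

### 4.2. The Optimal Ratio

A *term* is a unary indicator $[z=l]$, or a potential of $\Gamma$ in which some arguments may have been identified. Terms inherit their bounds from $\Gamma$, and unary indicators are always treated exactly. A *pattern* $(\psi,\mathbf a,\mathbf b)$ is a term together with two assignments to its arguments. We think of $\mathbf a$ as current and $\mathbf b$ as optimal. A *profile* $\mu$ gives nonnegative weights to finitely many patterns. Put

$$X_\mu=\sum\mu(\psi,\mathbf a,\mathbf b)\,\psi(\mathbf a),\qquad Y_\mu=\sum\mu(\psi,\mathbf a,\mathbf b)\,\psi(\mathbf b).$$

For a vector $s=(s_{ab})_{a\ne b}$ with entries in $[0,1]$, define the polynomial

$$F^B_\mu(s)=\sum\mu(\psi,\mathbf a,\mathbf b)\;\mathbb E\,B_\psi(\mathbf a;\mathbf z).\tag{3}$$

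Here $\mathbf z$ is obtained from $\mathbf a$ by independently switching each $a_j\ne b_j$ to $b_j$ with probability $s_{a_jb_j}$. Note that $F^B_\mu(0)=X_\mu$.

The *switch vector* of a table is $s_{ab}=\Pr[b\in T(a)]$. Let $P^B$ be the set of switch vectors of tables admissible for $B$. Let $P^B_q$ be the finite subset obtained at resolution $q$. The set $P^B$ is a finite union of polytopes and contains $0$. It is closed under decreasing coordinates, since labels can be deleted from lists at random.

We call $\mu$ *stable* if, for every $B\in\mathcal B$,

$$F^B_\mu(s)\ge X_\mu\quad(s\in P^B),\qquad \partial_{ab}F^B_\mu(0)\ge0\quad(a\ne b).\tag{4}$$

Let $\rho^*=\rho^*(\Gamma,\mathcal B)$ be the least $\rho\ge1$ such that $X_\mu\le\rho Y_\mu$ for all stable $\mu$, or $\infty$ if there is none.

**Theorem 2.**

*(a) Unless NP ⊆ P/poly, every efficient scheme has ratio at least $\rho^*$.*

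*(b) If $\Gamma$ is finite and $\rho>\rho^*$, then some $\mathcal S_q$ has ratio at most $\rho$. From any labelling $\mathbf x$ with $E(\mathbf x)\ge2\varepsilon>0$, it reaches energy at most $\rho\min E+\varepsilon$ within $O_{\Gamma,\mathcal B,\rho}\big(n\log(E(\mathbf x)/\varepsilon)\big)$ steps.*

*(c) If $\Gamma$ is finite, then $\rho^*$ is algebraic or infinite, and can be computed from $\Gamma$ and $\mathcal B$.*

*Proof.* See the appendix. □

### 4.3. Families with a Consistency Potential

A *consistency potential* has order at least two and vanishes exactly on the constant tuples. The Potts potential is an example. One such potential in $\Gamma$ makes hashing unnecessary.

For a deterministic table $T$, let $T[\mathbf a,\mathbf b]$ be the tuple whose $j$-th entry is $b_j$ if $b_j\in T(a_j)$, and $a_j$ otherwise. Take a multiplier $\lambda_{B,T}\ge0$ for every $B$ and every deterministic table admissible for $B$, omitting the table whose lists are all singletons. Consider the inequalities

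$$\sum_{B,T}\lambda_{B,T}\Big(B_\psi\big(\mathbf a;T[\mathbf a,\mathbf b]\big)-\psi(\mathbf a)\Big)\le\rho\,\psi(\mathbf b)-\psi(\mathbf a),\tag{5}$$

one for every pattern $(\psi,\mathbf a,\mathbf b)$.

**Theorem 3.** *Let $\Gamma$, finite or infinite, contain a consistency potential. Then $\rho^*$ is the least $\rho$ for which (5) is feasible, and is $\infty$ if there is none. If $\rho^*$ is finite, the deterministic admissible tables form a scheme of ratio at most $\rho^*$. Each step of this scheme multiplies a positive excess $E(\mathbf x)-\rho^*\min E$ by at most $1-1/(k^2\rho^*)$.*

*Proof.* See the appendix. □

The number of moves here depends only on $k$ and $|\mathcal B|$, however large the cliques are. For finite families the bounds can be optimized as well.

**Theorem 4.** *Let $\Gamma$ be finite and contain a consistency potential. The infimum of $\rho^*(\Gamma,\mathcal B)$ over all finite sets of bounds is attained, and equals the value of a finite linear program with rational coefficients. If it is finite, an optimal solution specifies optimal bounds and optimal moves.*

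*Proof.* See the appendix. □

The value is finite whenever all members of $\Gamma$ are consistency potentials, with no submodularity assumption. To see this, let $B_\psi(\mathbf a;\mathbf z)$ equal $\psi(\mathbf a)$ if $\mathbf z=\mathbf a$, zero if $\mathbf z$ is constant, and $\max\psi$ otherwise. On an expansion move this is a $P^n$ Potts function of the move variables, hence submodular. Multipliers equal to 1 on the $k$ expansions then satisfy (5) for large $\rho$.

## 5. Optimality of Expansion Moves

This section concerns exact moves. We say that $\Gamma$ has *submodular expansions* if, for all $\psi\in\Gamma$, $\mathbf a$ and α, the cost of the tuple obtained from $\mathbf a$ by writing α on a set $S$ of coordinates is a submodular function of $S$.

The uniform Robust $P^n$ potential [9] of order $r$, with integer truncation $1\le Q\le r$, is

$$\psi_{r,Q}(\mathbf z)=\min\Big\{1,\ \frac{r-\max_l n_l(\mathbf z)}{Q}\Big\},\tag{6}$$

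where $n_l(\mathbf z)$ is the number of entries equal to $l$.

**Theorem 5.** *Let $\Gamma$ contain the Potts potential, and consider exact moves.*

*(a) If $\Gamma$ does not have submodular expansions, then $\rho^*=\infty$.*

*(b) If $\Gamma$ consists of metrics, then*
$$\rho^*=\sup_{d\in\Gamma}\ \max_{a,\ b\ne c}\ \frac{d(a,b)+d(a,c)}{d(b,c)}.$$

*(c) If $\Gamma$ consists of the Potts potential and $\psi_{r,Q}$, with $k\ge3$ and $r\ge8$, then*
$$\rho^*=\begin{cases}\max\{2,\ \min\{k-1,\ r/Q\}\}&\text{if }2Q\le r+1,\\ \infty&\text{if }2Q\ge r+2.\end{cases}$$

*In (b) and (c), α-expansion has ratio at most $\rho^*$.*

*Proof.* See the appendix. □

Together with Theorem 2(a), this explains two restrictions in [9]. The first is the condition $2Q<r$. Apart from rounding, this is exactly the range in which any efficient exact move space has a guarantee.

The second is that the weights in the generalized model of [9] are taken to be the same for all labels. Label dependent weights can express $[z_1\ne a][z_2\ne b]$ for $a\ne b$. The expansion of a third label is not submodular for this potential, so part (a) applies. It applies equally to every semi-metric that violates the triangle inequality.

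Russell *et al.* [17] state a factor of 4 for a class of energies that includes the Robust $P^n$ model. Their derivation uses a reparameterization with negative unary terms. For exact moves in the nonnegative normalization (1), part (c) shows that the ratio grows without bound with $k$ and $r/Q$.

## 6. Discussion and Conclusion

We have described the move spaces that can be searched efficiently, and determined the best guarantee they can give for general higher order energies. When a consistency potential is present, the design of an optimal algorithm reduces to a linear program.

The scope of the model matters. The ratio refers to the worst local minimum, and move spaces do not depend on the numbers $u_i$ and $w_c$. The lower bounds therefore do not apply to fusion with data driven proposals [12], or to linear programming, whose ratio for metrics is bounded in terms of $k$ alone [7]. Letting the move space depend on the set of cliques does not help in the worst case, because all cliques can be declared present with weight zero. A promise that the graph is a grid does permit other moves [24].

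Two questions remain open. The first is whether the quasi-polynomial cover in Corollary 1 can be made polynomial for spaces searchable in polynomial time. The second is to classify the searchable move spaces on a grid.

## Appendix

### A. Proof of Theorem 1

We first identify the combinations of label pairs that obstruct submodularity. We then show that if $N$ does not contain many free copies of such a combination, a short description of a member of $N$ lets us eliminate one of the pairs from every list.

Let $K\subseteq\mathcal L$ and let $G$ be a graph on $K$. A *section* is a function $f$ of two arguments, taken in either order, obtained from some $\psi\in\Gamma$ by fixing the other arguments to labels in $K$. An *arc* is an ordered pair $e=(a,b)$ forming an edge of $G$. Its reverse is $\bar e=(b,a)$. Put

$$\Delta_f\big((a,b),(c,d)\big)=f(a,c)+f(b,d)-f(a,d)-f(b,c).$$

Two arcs *attract* if $\Delta_f<0$ for some section $f$. This relation is symmetric and is preserved by reversing both arcs. Reversing one arc changes the sign of $\Delta_f$. We call $(K,G)$ *frustrated* if there are arcs $e_0,\dots,e_\ell$ with $e_\ell=\bar e_0$ such that consecutive arcs attract. A shortest such sequence has $\ell\le k^2$.

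**Lemma 1.** *If $(K,G)$ is not frustrated, then every box whose lists are cliques of $G$ is submodular.*

*Proof.* If $e$ attracts no arc, then $\Delta_f(e,\cdot)=0$ for every $f$, and the same holds for $\bar e$. Discard all such arcs. The connected components of the remaining arcs under attraction are paired by reversal, and none is paired with itself. Choose one component from each pair and call its arcs *positive*. Any positive arcs $e,e'$ satisfy $\Delta_f(e,e')\le0$, since otherwise $e$ would attract $\bar e'$.

Suppose positive arcs $e_1,\dots,e_p$ formed a directed cycle on $K$. Choose $f$ and $e'$ with $\Delta_f(e_1,e')<0$. Then $e'$ is positive, so $\sum_j\Delta_f(e_j,e')<0$. But this sum telescopes to zero.

The positive arcs therefore extend to a linear order on $\mathcal L$. Every increasing arc is positive or discarded, so $\Delta_f\le0$ on all pairs of increasing arcs. This is the two-coordinate criterion of section 2.3. □

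A function $g$ *avoids* a function $z$ on the same domain if $g(u)\ne z(u)$ for every $u$. In the procedures below, all ties and arbitrary choices are resolved by fixed rules.

**Lemma 2.** *Let $\mathcal Z$ be a set of functions $U\to\Sigma$, and let $A\subseteq\Sigma$ have $p\ge2$ elements. Say that $\mathcal Z$ shatters $S\subseteq U$ if every function $S\to A$ extends to a member of $\mathcal Z$. If no set of size $m$ is shattered, then there are at most $(|U|+1)^{pm\ln(|U|+1)}$ functions $U\to A$ such that every member of $\mathcal Z$ is avoided by one of them.*

*Proof.* For $\mathcal Y\subseteq\mathcal Z$, let $\sigma(\mathcal Y)$ be the number of sets shattered by $\mathcal Y$. Then $\sigma(\mathcal Z)\le(|U|+1)^m$, and $\sigma(\mathcal Y)\ge1$ if $\mathcal Y$ is nonempty. Write $\mathcal Y_{u,a}=\{z\in\mathcal Y:z(u)=a\}$. We claim that

$$\sum_{a\in A}\sigma(\mathcal Y_{u,a})\le(p-1)\,\sigma(\mathcal Y).\tag{7}$$

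A set $S$ counted on the left omits $u$ and is shattered by $\mathcal Y$. If it is counted $p$ times, then $\mathcal Y$ also shatters $S\cup\{u\}$. Since $p\le2(p-1)$, (7) follows.

Given $z\in\mathcal Z$, start with $\mathcal Y=\mathcal Z$ and scan the points $u\in U$. Choose $a\in A$ minimizing $\sigma(\mathcal Y_{u,a})$. If $z(u)\ne a$, set $g(u)=a$. Otherwise *record* $u$, set $g(u)$ to another element of $A$, and replace $\mathcal Y$ by $\mathcal Y_{u,a}$.

The resulting $g$ avoids $z$ and is determined by the set of records. Each record multiplies $\sigma(\mathcal Y)$ by at most $1-1/p$, and $\mathcal Y$ always contains $z$. Hence there are at most $pm\ln(|U|+1)$ records. □

Let $D_1,\dots,D_h$ be two-element subsets of $\mathcal L$, with $1\le h\le k^2$. We say that $N$ *contains $m$ copies* of them if there are disjoint sets $I_1,\dots,I_h\subseteq[n]$, each of size $m$, such that every assignment giving each $i\in I_j$ a label in $D_j$, for all $j$, extends to a member of $N$.

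**Lemma 3.** *If $N$ does not contain $m$ copies of $D_1,\dots,D_h$, then there are $2^{O(m\log^2n)}$ pairs $(j,g)$, with $g:[n]\to D_j$, such that every member of $N$ is avoided by one of the functions $g$.*

*Proof.* A labelling $\mathbf z$ acts on tuples of variables by $\mathbf z(i_1,\dots,i_j)=(z_{i_1},\dots,z_{i_j})$. Take $U=[n]^h$ and $A=D_1\times\dots\times D_h$. Suppose that $m$ tuples are shattered. Their $mh$ entries are distinct variables, because any two entries can be prescribed different labels. So $N$ contains $m$ copies, a contradiction. Lemma 2 therefore gives $2^{O(m\log^2n)}$ functions on $[n]^h$, one of which avoids any given $\mathbf z\in N$.

It remains to reduce the number of arguments. Suppose that $j\ge2$ and that $g:[n]^j\to D_1\times\dots\times D_j$ avoids $\mathbf z$. Write its argument as $(u,v)\in[n]^{j-1}\times[n]$, and its value correspondingly as $(g'(u,v),g''(u,v))$. We build functions $g_1:[n]^{j-1}\to D_1\times\dots\times D_{j-1}$ and $g_2:[n]\to D_j$.

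Start with $W=[n]$, and scan the points $u$ while $W$ is nonempty. Let $a$ be a most frequent value of $g'(u,v)$ over $v\in W$.

- If $\mathbf z(u)\ne a$, set $g_1(u)=a$.
- Otherwise record $u$ and set $g_1(u)$ to another value. For every $v\in W$ with $g'(u,v)=a$, set $g_2(v)=g''(u,v)$ and remove $v$ from $W$. Since $g$ avoids $\mathbf z$, we have $g_2(v)\ne z_v$.

Each record removes at least a fraction $2^{-j}$ of $W$, so there are $O(\log n)$ records. They determine the outcome, which leaves $2^{O(\log^2n)}$ possibilities for a given $g$. At the end, either $g_2$ is defined everywhere and we are done, or $g_1$ is defined everywhere and we continue with $j-1$. □

**Proof of Theorem 1.** Partition $N$ according to the set $K$ of labels used and the first position $i_a$ of each $a\in K$. There are at most $(n+1)^k$ parts. Put $m'=(k^2+1)m$.

*Case 1: no part contains $m'$ copies of the edges of a graph $G$ with $(K,G)$ frustrated.*

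Take $\mathbf z$ in a part with label set $K$. Start with all lists equal to $K$ and with $G$ complete. While $(K,G)$ is frustrated, apply Lemma 3 to the part and the edges of $G$. It gives an edge $D$ and a function $g:[n]\to D$ that avoids $\mathbf z$. Remove $g(i)$ from the $i$-th list for every $i$, and delete the edge $D$ from $G$.

The box always contains $\mathbf z$, and its lists are always cliques of $G$. After at most $k^2$ rounds it is submodular, by Lemma 1. Each round has $2^{O(m\log^2n)}$ possible outcomes, so the first alternative holds.

*Case 2: some part contains $m'$ copies of the edges of a frustrated $(K,G)$.*

Let $e_0,\dots,e_\ell=\bar e_0$ witness the frustration. We fix one witness, with its sections, for each frustrated pair $(K,G)$. Only a fixed finite subfamily of $\Gamma$ is then used.

A variable restricted to an arc encodes a bit: 0 for the tail and 1 for the head. Suppose $\Delta_f(e,e')=\Delta<0$. On the corresponding bits $t,t'$, the section $f$ equals $\Delta tt'$ plus an affine function. Since $[t\ne t']=t+t'-2tt'$, scaling $f$ and adding nonnegative unary terms gives $[t\ne t']$ plus a constant. We realize the fixed arguments of $f$ by the variables $i_a$. These are constant on the part, so they lie outside the sets $I_j$.

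Consider a graph with $m$ edges and no isolated vertices. Give each vertex $v$ a variable on $e_0$, with bit $t_v$. For each edge $vw$, take fresh variables on $e_1,\dots,e_{\ell-1}$. Use the variable of $w$ for $e_\ell$, where its bit reads $1-t_w$. The sets $I_j$ contain enough variables for all of this. Join consecutive variables of each chain by the terms $[t\ne t']$.

The minimum cost of a chain over its interior variables is $[t_v\ne1-t_w]=[t_v=t_w]$. Add unary penalties of size $O_\Gamma(m)$ that confine every chosen variable to its arc and every $i_a$ to $a$. The energy involves no other variables.

Every minimizer of this energy encodes a maximum cut. Every assignment without penalties extends to a member of $N$, so the global minimum is attained in $N$. Any search of $N$ therefore returns a maximum cut. □

### B. Proof of Theorem 2

Call a pattern *free* if $\psi(\mathbf a)=\psi(\mathbf b)=0$. Let $\mu_0$ give weight 1 to each unary pattern $([z=b],a,b)$ with $a\ne b$. Then $X_{\mu_0}=0$, $Y_{\mu_0}\le k^2$ and $F^B_{\mu_0}(s)=\sum s_{ab}$.

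**Lemma 4.** *Let $\mu$ be a profile, and let $\nu$ be a profile supported on free patterns. Suppose that, for every $B$:*

- *$F^B_\mu(s)\ge X_\mu$ whenever $s\in P^B$ and $F^B_\nu(s)=0$;*
- *$\partial_{ab}F^B_\mu(0)\ge0$ whenever $\partial_{ab}F^B_\nu(0)=0$.*

*Then for every $\varepsilon>0$ and all large $M$, the profile $\mu'=\mu+\varepsilon\mu_0+M\nu$ satisfies $F^B_{\mu'}\ge X_{\mu'}$ on a neighbourhood of $P^B$ in the cube, for every $B$. Consequently $X_\mu\le\rho^*Y_\mu$ if $\rho^*$ is finite.*

*Proof.* We have $X_{\mu'}=X_\mu$ and $Y_{\mu'}\le Y_\mu+\varepsilon k^2$. Fix $B$. The polynomial $F^B_\nu$ is nonnegative on the cube and vanishes at $0$, so its partial derivatives at $0$ are nonnegative. For some value $M_0$ of $M$, all partial derivatives of $F^B_{\mu'}$ at $0$ are therefore positive. The required inequality then holds on a relatively open neighbourhood $O$ of $0$, and continues to hold there for all $M\ge M_0$.

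On the compact set $P^B\setminus O$, the function $F^B_\mu(s)+\varepsilon\sum s_{ab}-X_\mu$ is positive wherever $F^B_\nu$ vanishes. So $F^B_\nu$ is bounded away from zero on the part of this set where that function is not positive. For large $M$ we get $F^B_{\mu'}>X_\mu$ on all of $P^B\setminus O$, and hence near it.

In particular $\mu'$ is stable, so $X_\mu\le\rho^*(Y_\mu+\varepsilon k^2)$. Let $\varepsilon\to0$. □

**Proof of (a).** Let $1\le\rho<\rho^*$ be rational, and take a stable profile with $X>\rho Y$. Apply Lemma 4 with $\nu=0$ and small $\varepsilon$. This gives a profile $\mu$ and a $\delta>0$ such that

$$X_\mu>\rho Y_\mu,\qquad F^B_\mu(s)\ge X_\mu\ \text{ whenever }\operatorname{dist}(s,P^B)\le\delta.\tag{8}$$

*Covering the move spaces.* Consider an efficient scheme. Identify $\mathbf z\in N^B(\mathbf x)$ with the labelling $((x_i,z_i))_i$ over $\mathcal L\times\mathcal L$. On labellings with first component $\mathbf x$, every $\Gamma^B$-energy is a move energy $E^B_{\mathbf x}$. So the scheme searches this set for the family $\Gamma^B$.

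Apply Theorem 1 with $m=\lceil\sqrt n\rceil$. If, for every large $n$, its second alternative held for some $B$ and $\mathbf x$, then Max-Cut would have polynomial size circuits. Hence for infinitely many $n$, every $N^B(\mathbf x)$ is covered by $2^{O(\sqrt n\log^2n)}$ submodular boxes.

Take a large such $n$, and fix $\mathbf x$ using each label $n/k+O(1)$ times. Shrink the $i$-th list of every covering box to the form $\{x_i\}\times A_i$, discarding boxes that become empty. For each box put $I_{a,A}=\{i:x_i=a,\ A_i=A\}$.

*Hiding a good labelling.* Choose $\mathbf y\in\mathcal L^n$ uniformly at random, and let $V_{ab}=\{i:x_i=a,\ y_i=b\}$. By Hoeffding's inequality, each estimate

$$\Big|\,|I_{a,A}\cap V_{ab}|-|I_{a,A}|/k\,\Big|\le n^{0.9}\tag{9}$$

fails with probability at most $2\exp(-2n^{0.8})$. By a union bound, we can fix $\mathbf y$ so that (9) holds for all bounds, all covering boxes and all $a,b,A$. Summing over $A$ gives $|V_{ab}|=n/k^2+o(n)$, including when $a=b$.

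Define the energy

$$E(\mathbf z)=\sum\mu(\psi,\mathbf a,\mathbf b)\;\mathbb E\,\psi(z_{i_1},\dots,z_{i_r})+X_\mu\sum_i\big[z_i\notin\{x_i,y_i\}\big],$$

where the indices $i_j$ are independent and uniform in $V_{a_jb_j}$. It has the form (1), with $E(\mathbf x)=X_\mu$ and $E(\mathbf y)=Y_\mu$.

*The labelling $\mathbf x$ is a local minimum.* Let $\mathbf z\in N^B(\mathbf x)$. If some $z_i\notin\{x_i,y_i\}$, then $E^B_{\mathbf x}(\mathbf z)\ge X_\mu$. Otherwise, for $a\ne b$, let $s_{ab}$ be the fraction of $V_{ab}$ on which $z_i=b$. By construction, $E^B_{\mathbf x}(\mathbf z)=F^B_\mu(s)$.

Take a covering box that contains $\mathbf z$. If $a\notin A$, then $I_{a,A}\cap V_{aa}$ is empty, so $|I_{a,A}|=o(n)$ by (9). Form a table by giving each list $A\ni a$ a probability proportional to $|I_{a,A}|$. This table is admissible because the box is submodular. Let $s^*\in P^B$ be its switch vector. By (9),

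$$|V_{ab}|\,s_{ab}\le\sum_{A\ni b}|I_{a,A}\cap V_{ab}|=\frac n{k^2}\,s^*_{ab}+o(n).$$

Thus $s\le s^*+o(1)$, uniformly in $\mathbf z$. The coordinatewise minimum of $s$ and $s^*$ lies in $P^B$. For large $n$, (8) therefore gives $E^B_{\mathbf x}(\mathbf z)\ge X_\mu$.

So $\mathbf x$ is a local minimum with $E(\mathbf x)>\rho E(\mathbf y)$. These conditions are finitely many rational linear inequalities in the weights and unary costs, so these numbers can also be taken rational. □

**Proof of (b).** Call a profile *$q$-stable* if (4) holds with $P^B_q$ in place of $P^B$. Define $\rho_q$ from the $q$-stable profiles in the same way as $\rho^*$. Then $\rho_q\ge\rho_{2q}\ge\rho^*$.

*The ratio of $\mathcal S_q$.* An energy $E$ and labellings $\mathbf x,\mathbf y$ define a profile $\mu$ as follows. Each clique, after its repeated variables are identified, gives weight $w_c$ to the pattern $(\psi_c,\mathbf x_c,\mathbf y_c)$. Each unary term gives weight $u_i(l)$ to $([z=l],x_i,y_i)$. Then $X_\mu=E(\mathbf x)$ and $Y_\mu=E(\mathbf y)$.

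Let $g\ge0$ be the amount by which the best move energy in $\mathcal S_q$ falls below $E(\mathbf x)$. In the box (2), consider the labelling that takes $y_i$ where its list allows this, and $x_i$ elsewhere. By $r$-wise independence, its move energy averaged over $\eta$ is $F^B_\mu(s)$, where $s$ is the switch vector of $T$. Also, $\partial_{ab}F^B_\mu(0)$ is the sum, over all $i$ with $(x_i,y_i)=(a,b)$, of the change in move energy when only $i$ switches to $b$. Hence

$$F^B_\mu(s)-X_\mu\ge-g\quad(s\in P^B_q),\qquad\partial_{ab}F^B_\mu(0)\ge-ng.\tag{10}$$

At a local minimum $g=0$, so $\mu$ is $q$-stable. The ratio of $\mathcal S_q$ is therefore at most $\rho_q$.

*The number of steps.* Suppose $\rho_q$ is finite. The $q$-stable profiles form a polyhedral cone. By Farkas' lemma, for all profiles $\mu$, the quantity $\rho_qY_\mu-X_\mu$ is at least a fixed nonnegative combination of the left sides in (10). Thus $E(\mathbf x)-\rho_q\min E\le\Lambda ng$ for a constant $\Lambda\ge1$. A step lowers $E$ by at least $g$, so a positive excess is multiplied by at most $1-1/(\Lambda n)$.

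*Convergence of $\rho_q$ to $\rho^*$.* We may assume $\rho^*$ is finite. Suppose that $1\le\rho'<\rho_q$ for all $q$. We show that $\rho'\le\rho^*$. Choose $q$-stable profiles $\mu_q$ with $X=1$ and $Y<1/\rho'$. Let $\tilde\mu_q$ be the restriction of $\mu_q$ to the patterns that are not free. These restrictions are bounded, so a subsequence converges to a profile $\mu$ with $X_\mu=1$ and $Y_\mu\le1/\rho'$. Let $\nu$ give weight 1 to every free pattern. We check the hypotheses of Lemma 4.

Let $s\in P^B$ with $F^B_\nu(s)=0$. Approximate a table for $s$ at resolution $q$ without enlarging its supports. This gives vectors $s_q\in P^B_q$ that converge to $s$ and agree with $s$ wherever $s$ is 0 or 1. In (3), every tuple that is possible under $s_q$ is also possible under $s$. So every free pattern contributes zero at $s_q$, and $F^B_{\tilde\mu_q}(s_q)\ge1$. In the limit, $F^B_\mu(s)\ge1$.

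If $\partial_{ab}F^B_\nu(0)=0$, then every free pattern has zero derivative in this direction, since these derivatives are all nonnegative. Thus $\partial_{ab}F^B_{\tilde\mu_q}(0)\ge0$, and the same holds for $\mu$.

Lemma 4 now gives $1\le\rho^*/\rho'$. Hence $\rho_q\to\rho^*$, and any $q$ with $\rho_q\le\rho$ proves (b). □

**Proof of (c).** There are finitely many patterns, and each $P^B$ is a computable finite union of rational polytopes. The statement that $X_\mu\le\rho Y_\mu$ for all stable $\mu$ is therefore a first order formula in $\rho$ over the reals, with rational coefficients. The claim follows from effective quantifier elimination [21]. □

### C. Proof of Theorem 3

Suppose (5) is feasible for $\rho$. The unary patterns $([z=a],a,b)$ and $([z=b],a,b)$ give

$$1\le\sum_{B,T:\ b\in T(a)}\lambda_{B,T}\le\rho\qquad(a\ne b).\tag{11}$$

In particular $\sum\lambda_{B,T}\le k^2\rho$. Let $s_T$ be the switch vector of $T$. Summing (5) against a profile gives

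$$\sum_{B,T}\lambda_{B,T}\big(F^B_\mu(s_T)-X_\mu\big)\le\rho Y_\mu-X_\mu.$$

For stable profiles the left side is nonnegative, so $\rho^*\le\rho$. Now apply the inequality to the profile of an energy, a labelling $\mathbf x$ and an optimal labelling. If $g$ is the gain of the best deterministic table move, then as in (10) we obtain $E(\mathbf x)-\rho\min E\le k^2\rho\,g$. This proves the ratio and the rate of convergence, provided that (5) is feasible at $\rho=\rho^*$ whenever $\rho^*$ is finite.

To show this, identify arguments of a consistency potential to obtain a pairwise term $\phi$ that vanishes exactly on the diagonal. Let $\nu$ give weight 1 to each free pattern $(\phi,(a,a),(b,b))$ with $a\ne b$. Bounds dominate $\phi$, so every $\partial_{ab}F^B_\nu(0)$ is positive. For the same reason, $F^B_\nu(s)=0$ forces every $s_{ab}$ to be 0 or 1. Such a vector in $P^B$ comes from a deterministic table.

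By Lemma 4, every profile that satisfies $F^B_\mu(s_T)\ge X_\mu$ for all $B$ and all admissible deterministic $T$ has $X_\mu\le\rho^*Y_\mu$. By Farkas' lemma, every finite subsystem of (5) is then feasible at $\rho^*$. The inequalities (11) confine the multipliers to a compact set. So the whole system is feasible. □

### D. Proof of Theorem 4

Let $\tau$ range over the deterministic tables $T$ with some non-singleton list, each equipped with a linear order on each of its lists. The unknowns are $\rho$, numbers $\lambda_\tau\ge0$, and numbers $H_{\tau,\psi}(\mathbf a;\mathbf z)$ for $\psi\in\Gamma$ and $\mathbf z\in\prod_jT(a_j)$. Terms with identified arguments inherit $H$, and for unary indicators we put $H_{\tau,\psi}(a;z)=\lambda_\tau\psi(z)$. Minimize $\rho$ subject to the following linear constraints:

1. $H_{\tau,\psi}(\mathbf a;\cdot)$ is submodular under the orders of $\tau$.
2. $H_{\tau,\psi}(\mathbf a;\mathbf z)\ge\lambda_\tau\psi(\mathbf z)$, with equality at $\mathbf z=\mathbf a$.
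3. For every pattern, $\sum_\tau\big(H_{\tau,\psi}(\mathbf a;T[\mathbf a,\mathbf b])-\lambda_\tau\psi(\mathbf a)\big)\le\rho\,\psi(\mathbf b)-\psi(\mathbf a)$.

An infeasible program has value $\infty$.

Take any $\mathcal B$ and any solution of (5). Assign to each pair $(B,T)$ orders that witness its admissibility. Sum $\lambda_{B,T}$ and $\lambda_{B,T}B_\psi$ over the pairs that receive the same $\tau$. This gives a feasible solution of the program with the same $\rho$.

Conversely, take a rational optimal solution. Indices with $\lambda_\tau=0$ contribute nonnegative amounts to constraint 3 and can be dropped. For each remaining $\tau$, define a bound by $H_{\tau,\psi}/\lambda_\tau$ where this is defined, and by $\psi(\mathbf z)$ elsewhere. The table $T$ is admissible for this bound, and the multipliers $\lambda_\tau$ satisfy (5). Theorem 3 completes the proof. □

### E. Proof of Theorem 5

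We use Theorem 3 with the exact bound only, and write $\lambda_T$ for the multipliers.

**Proof of (a).** Suppose (5) is feasible, and let $a,b\ne\alpha$. We claim that some admissible table has $\alpha\in T(a)\cap T(b)$. For $a=b$ this follows from (11). For $a\ne b$, consider the Potts pattern from $(a,b)$ to $(\alpha,\alpha)$. The right side of (5) is $-1$, and a table contributes zero to the left side unless it switches both entries.

The Potts potential has $\Delta\big((a,\alpha),(b,\alpha)\big)<0$. So the order witnessing admissibility puts α on the same side of $a$ in $T(a)$ as of $b$ in $T(b)$. Every label $l$ belongs to $T(l)$, so the other arguments of a potential may be fixed arbitrarily. It follows that $\Delta_f\big((a,\alpha),(b,\alpha)\big)\le0$ for every section $f$ with $K=\mathcal L$. These inequalities, for all $a,b,\alpha$, say that $\Gamma$ has submodular expansions. □

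**Two estimates.** For a pattern $(\psi,\mathbf a,\mathbf b)$, put $S_\alpha=\{j:b_j=\alpha\}$. Let $\mathbf a^\alpha$ be $\mathbf a$ with α written on $S_\alpha$, and define

$$R=\psi(\mathbf a)+\sum_\alpha\big(\psi(\mathbf a^\alpha)-\psi(\mathbf a)\big).$$

For unary terms $R=\psi(\mathbf b)$. Suppose that $\Gamma$ has submodular expansions and that $R\le\rho\,\psi(\mathbf b)$ for all patterns. Then multipliers equal to 1 on the expansions satisfy (5). Both $\rho^*$ and the ratio of α-expansion are then at most $\rho$.

In the other direction, admissible lists have at most two labels, by Example 1. If $\mathbf a$ is constant and $\psi(\mathbf a)=0$, each table therefore switches at most one set $S_\alpha$. For finite $\rho^*$, (5) and (11) give

$$\sum_\alpha\psi(\mathbf a^\alpha)\le\rho^*\psi(\mathbf b).\tag{12}$$

**Proof of (b).** The pattern $(d,(a,a),(b,c))$ in (12) gives the lower bound. Metrics have submodular expansions, by the triangle inequality. For a pattern $(d,(a,a'),(b,c))$ we have $R=0$ if $b=c$. Otherwise

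$$R=d(b,a')+d(a,c)-d(a,a')\le d(a,b)+d(a,c).\qquad\square$$

**Proof of (c).** Write $\psi=\psi_{r,Q}$.

Suppose first that $2Q\ge r+2$, so that $Q\ge\lceil r/2\rceil+1$. Take $t=\lfloor r/2\rfloor\ge4$ entries equal to $a$ and $t$ entries equal to $b$. Let any remaining entry equal a third label α. Switching one $a$ or one $b$ to α leaves $\psi$ unchanged. Switching both raises it by $1/Q$. So this expansion is not submodular, and (a) applies.

Now let $2Q\le r+1$. At most one label has $r-n_l<Q$. Hence, as in [9],

$$\psi=\sum_l\min\{1,(r-n_l)/Q\}-(k-1).$$

On an expansion move, each summand is a concave function of the number of switched variables in a fixed set. So $\Gamma$ has submodular expansions.

*Upper bound.* Changing one entry changes $\psi$ by at most $1/Q$. There are three cases.

- If $\psi(\mathbf b)<1$, let $l$ be the most frequent label of $\mathbf b$. Then $\psi(\mathbf a^l)\le\psi(\mathbf b)$. The other expansions together add at most $(r-|S_l|)/Q=\psi(\mathbf b)$. So $R\le2\psi(\mathbf b)$.
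- If $\psi(\mathbf a)=\psi(\mathbf b)=1$, then $R\le1$.
- If $\psi(\mathbf a)<\psi(\mathbf b)=1$, let $l$ be the most frequent label of $\mathbf a$, so that $\psi(\mathbf a)=(r-n_l(\mathbf a))/Q$. Expanding $l$ does not raise the cost. Expanding $\alpha\ne l$ raises it by at most $1-\psi(\mathbf a)$, and also by at most $|\{j\in S_\alpha:a_j=l\}|/Q$. Summing these two estimates separately gives $R\le k-1$ and $R\le r/Q$.

Potts terms have $R\le2\psi(\mathbf b)$, by the proof of (b). This proves the upper bound.

*Lower bound.* Since $k\ge3$, the Potts potential in (12) gives $\rho^*\ge2$. This settles the case $2Q=r+1$, where $r/Q<2$.

If $2Q\le r$, let $\mathbf a$ be constant, and let $\mathbf b$ divide the coordinates as evenly as possible among the other $k-1$ labels. Every block has a complement of size at least $\lfloor r/2\rfloor\ge Q$, so $\psi(\mathbf a^\alpha)=\min\{1,|S_\alpha|/Q\}$. The $k-1$ blocks either all have size at least $Q$ or all have size at most $Q$. The left side of (12) therefore equals $\min\{k-1,r/Q\}$. Since $\psi(\mathbf b)\le1$, the lower bound follows. □
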